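# The Price of Efficient Imitation in Mean-field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many demonstrations an efficient learner needs to imitate a Nash equilibrium of a mean-field game with population-dependent dynamics. Let $\Lambda=(1+L)^H$, where $H$ is the horizon and $L$ is the Lipschitz constant of the transition kernel in the population. Suppose that the kernel has an $\alpha$-Hölder derivative. Then, up to polynomial factors, $n$ demonstrations and $K$ reward-free rollouts suffice in the worst case exactly when $n\min\{n,K\}^\alpha\ge\Lambda^2$, unless $K$ is exponential in the number of states. The threshold is attained by a polynomial-time algorithm based on linear programming. When the dynamics is known, polynomially many demonstrations suffice with unlimited computation, but the threshold for polynomial time is $\Lambda^{2/(1+\alpha)}$ unless $\mathsf{NP}=\mathsf{RP}$. For pairwise interactions the threshold is $\Lambda$ from demonstrations alone, and $\sqrt\Lambda$ in polynomial time with known dynamics.

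## 1 Introduction

In imitation learning (IL) for mean-field games (MFGs), a learner observes trajectories from a population at a Nash equilibrium. Without seeing the reward, it must produce a policy that is close to an equilibrium when the whole population adopts it.

Ramponi et al. [15] formalized this goal as the *Nash imitation gap* and asked whether the problem is harder than single-agent IL. For population-dependent dynamics, their bounds for behavioral cloning (BC) and standard adversarial imitation contain the factor $\Lambda=(1+L)^H$. They also showed that matching the expert's occupancy measures under the learner's *own* population removes this factor. That objective leads to mean-field control (MFC). They suggested that progress may require MFC, and left both algorithms and lower bounds open.

The question is therefore whether an efficient learner can escape the exponential factor, and if not, how much of it can be removed. We answer it with matching bounds. Our contributions are:

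- We give a polynomial-time algorithm for unknown dynamics with an $\alpha$-Hölder derivative. It uses no MFC solver and succeeds once $n\min\{n,K\}^\alpha\gtrsim\Lambda^2$. For $\alpha=1$, it needs only the square root of the number of demonstrations required without rollouts (Theorem 1).
- We prove that below this threshold every learner needs exponentially many rollouts in the number of states, whatever its computing power (Theorem 2).
- We show that with known dynamics, improving the exponent $2/(1+\alpha)$ is NP-hard. This gives an exponential gap between statistical and computational requirements (Theorem 3).
- We determine the thresholds for pairwise interactions. Here BC already needs only $\Lambda$ demonstrations. With known dynamics, one linear program lowers this to $\sqrt\Lambda$, and any smaller exponent is NP-hard (Theorem 4).

The table lists the resulting numbers of demonstrations, up to factors polynomial in the size of the game, the smoothness constant and the inverse accuracy. The exponents for polynomial time are optimal if $\mathsf{NP}\ne\mathsf{RP}$. The last column follows directly from [15].

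| Dependence on the population | Demonstrations only | Known dynamics, polynomial time | Known dynamics, unlimited time |
|---|---|---|---|
| Lipschitz | $\Lambda^2$ | $\Lambda^2$ | $1$ |
| $\alpha$-Hölder derivative | $\Lambda^2$ | $\Lambda^{2/(1+\alpha)}$ | $1$ |
| Lipschitz derivative | $\Lambda^2$ | $\Lambda$ | $1$ |
| Pairwise | $\Lambda$ | $\sqrt\Lambda$ | $1$ |

## 2 Background

### 2.1 Mean-field games

A game has $S$ states, $A$ actions, times $h=0,\dots,H-1$ and an initial law $\rho_0$. Its kernels $P_h(\cdot|s,a,\rho)$ and rewards $r_h(s,a,\rho)$ depend on the population distribution $\rho$. Time dependence can be removed by adding a clock to the state. We put $d=SAH$ and write $\|\cdot\|$ for the $\ell_1$ norm.

A policy $\pi=(\pi_h(a|s))$ is a point of $[0,1]^d$. For a vector $x$ on states, let $(x\circ\pi_h)(s,a)=x(s)\pi_h(a|s)$. A population using $\pi$ evolves by
$$\rho_0^\pi=\rho_0,\qquad \mu_h^\pi=\rho_h^\pi\circ\pi_h,\qquad \rho_{h+1}^\pi=\sum_{s,a}\mu_h^\pi(s,a)P_h(\cdot|s,a,\rho_h^\pi).$$
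Let $V(\pi',\rho)$ be the expected total reward of an agent using $\pi'$ against the sequence $\rho=(\rho_h)$. The Nash imitation gap of $\pi$ is its exploitability,
$$\mathcal E(\pi)=\max_{\pi'}V(\pi',\rho^\pi)-V(\pi,\rho^\pi).$$

**Assumption 1.** Rewards lie in $[-1,1]$ and are $1$-Lipschitz in $\rho$. Kernels satisfy $\|P_h(\cdot|s,a,\rho)-P_h(\cdot|s,a,\rho')\|\le L\|\rho-\rho'\|$.

This assumption holds throughout. We set $\lambda=1+L$ and $\Lambda=\lambda^H$.

**Definition 1 (Smooth dynamics).** For $\alpha\in(0,1]$, the dynamics is *$(\alpha,\beta)$-smooth* if every map $\rho\mapsto P_h(\cdot|s,a,\rho)$ is continuously differentiable on the simplex and
$$\|\nabla P_h(\cdot|s,a,\rho)-\nabla P_h(\cdot|s,a,\rho')\|\le\beta\|\rho-\rho'\|^\alpha .$$
The left side is the operator norm on zero-sum vectors. The case $\alpha=0$ means Assumption 1 alone.

**Definition 2 (Pairwise dynamics).** The dynamics is *pairwise* if $P_h(\cdot|s,a,\rho)=\sum_{\bar s}\rho(\bar s)\Gamma_h(\cdot|s,a,\bar s)$ for stochastic kernels $\Gamma_h$.

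In a pairwise game each agent meets one random member of the population, as in contagion models. One can always take $L\le1$ in this case.

### 2.2 Imitation from finite data

The expert $\pi^E$ satisfies $\mathcal E(\pi^E)=0$ and has flows $\rho^E,\mu^E$. The learner receives $n$ independent state-action trajectories from the expert population, called *demonstrations*. Their empirical marginals are $\hat\rho_h$ and $\hat\mu_h$.

The learner may also make $K\ge0$ adaptive *rollouts*. In a rollout it chooses a policy for the whole population and observes one agent's trajectory. Rewards are never observed. We put
$$m=\max\{1,\min\{n,K\}\}.$$

The dynamics is *known* if the learner is given $\rho_0$ and a description of $P$ that can be evaluated in time polynomial in its length and in the number of bits requested. Pairwise dynamics is described by the table $\Gamma$. The parameters $L,\alpha,\beta$ are known, and they are rational in computational statements.

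## 3 Related works

The closest work is [15], which bounds the gap by three proxies. Its Theorem 5 gives
$$\mathcal E(\pi)\le3\lambda H^2\max_h\|\mu_h^\pi-\mu_h^E\|. \tag{1}$$
With known dynamics, a global minimizer of $\max_h\|\mu_h^\pi-\hat\mu_h\|$ therefore needs only polynomially many demonstrations. Lambrecht and Laurière [9] extend the proxy bounds to common noise, and Zhao et al. [21] treat correlated equilibria. These works do not determine the cost of making the favorable proxy small. Liao et al. [11] prove minimax bounds for the different task of recovering the reward.

Huang, He and Krause [8] show that, given the reward and a finite class $\mathcal M$ of kernels, an equilibrium can be learned from a number of rollouts polynomial in $S,A,H$ and $\log|\mathcal M|$. They also prove an exponential lower bound for MFC. Yardim, Goldman and He [20] use expanding population dynamics to show that the mean-field approximation can require exponentially many players. Our hard games use that idea of expansion, and their last phase is a version of the attractor game of [15].

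Tabular single-agent IL is statistically and computationally tractable [5, 14, 18]. Exponential compounding occurs with continuous actions [17], and computational barriers occur under misspecification [16]. In Markov games with finitely many players, a main obstacle is that deviations reach states absent from the data [2, 6, 19]. By (1), that obstacle does not arise here.

Our first algorithm combines local linear models, used for policy optimization in [13], with barycentric spanners [1] and elimination under misspecification, as in [10]. The second combines McCormick envelopes [12] with strong data processing [3], applied step by step as in [4].

## 4 The cost of imitation in MFGs

Below, $\mathrm{poly}$ denotes a polynomial in $d,\lambda,\beta,1/\varepsilon$ and $\log(1/\zeta)$, whose degree and coefficients depend only on $\alpha$. Here $\varepsilon\in(0,1)$ is the accuracy and $\zeta\in(0,1)$ is the failure probability.

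### 4.1 Smooth dynamics: imitation without mean-field control

The algorithm starts from a polytope $\Pi_0$ of policies whose action frequencies agree with the demonstrations. We use the term BC for returning any member of $\Pi_0$. For $h=1,\dots,H-1$, the algorithm does the following.

1. Choose at most $d$ policies in $\Pi_{h-1}$ that span it with bounded coefficients.
2. Roll them out and estimate $\rho_h^\pi-\rho_h^E$ for each.
3. Fit an affine function of $\pi$ to these estimates.
4. Let $\Pi_h$ consist of the policies in $\Pi_{h-1}$ at which this function is small.

It returns any policy in $\Pi_{H-1}$. Appx. A gives the tolerances. The guarantee is as follows (proof in Appx. B.2).

**Theorem 1.** *Fix $\alpha\in[0,1]$ and let the dynamics be unknown and $(\alpha,\beta)$-smooth. If*
$$n\,m^\alpha\ge\mathrm{poly}\cdot\Lambda^2,$$
*the algorithm returns $\hat\pi$ with $\mathcal E(\hat\pi)\le\varepsilon$ with probability at least $1-\zeta$. Its running time is polynomial in $d$, $n$ and the bit length of the parameters. If the dynamics is known, $n\ge\mathrm{poly}\cdot\Lambda^{2/(1+\alpha)}$ suffices in polynomial time.*

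No stability, monotonicity or coverage is assumed.

The condition has a simple interpretation. Demonstrations leave a policy error $\delta\approx n^{-1/2}$, and flows can be compared at resolution $\eta\approx m^{-1/2}$. An error can grow unnoticed from $\delta$ to $\eta$, where it creates a nonlinear remainder $\eta^{1+\alpha}$. The remaining steps multiply this remainder by $\Lambda\delta/\eta$. The error that an affine model cannot correct is thus $\Lambda\delta\eta^\alpha$.

### 4.2 Smooth dynamics: matching lower bounds

This error cannot be corrected by any other efficient method (proofs in Appx. B.3).

**Theorem 2.** *Fix $L>0$ and $\alpha\in[0,1]$. There is $c>0$ with the following property. Let $k\ge3$, $1\le T\le H$, $K<2^{k-3}$ and*
$$n\,m^\alpha\le\frac{c\,\lambda^{2(H-T)}}{H^4k^8}.$$
*There is a family of $2^{k+1}$ games with experts, having $S=2k+2$, $A=2$ and $(\alpha,16\lambda^2kH)$-smooth dynamics, such that every learner satisfies*
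$$\Pr\big(\mathcal E(\hat\pi)\ge T/2\big)\ge3/8$$
*on some member. This holds even if the learner knows the family and may give the observed agent of each rollout its own policy.*

With $T=1$, this matches Theorem 1 up to polynomial factors. With $k=H^2$ and large $H$, it covers every rollout budget polynomial in $\Lambda$. In particular, for merely Lipschitz dynamics such a budget does not improve the exponent of BC.

Theorem 2 also separates imitation from reinforcement learning. Under the same sampling model, polynomially many rollouts suffice on *every* class of this size when the reward is given [8]. Exponentially many demonstrations cannot replace the reward.

Revealing the dynamics removes the statistical obstacle, but a computational one appears at the same threshold.

**Theorem 3.** *Fix $L>0$, $\alpha\in[0,1]$ and $0\le e<2/(1+\alpha)$. Consider learners for known $(\alpha,\beta)$-smooth dynamics that run in time polynomial in $n$ and the size of the game's description. Suppose that one of them achieves $\mathcal E(\hat\pi)<1/2$ with probability at least $3/4$ whenever $n\ge p(d,\beta)\Lambda^e$, for some polynomial $p$. Then $\mathsf{NP}=\mathsf{RP}$.*

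The theorem concerns the gap itself, so no choice of proxy avoids it. It remains true if the learner is also given the kernel frozen at the expert flow, which is the access used by standard adversarial imitation.

### 4.3 Pairwise dynamics: a second square root

Pairwise dynamics can amplify total variation by a factor $\lambda$ per step. We show that it amplifies Hellinger distance by at most $\sqrt\lambda$. This halves the exponents obtained for $\alpha=1$ (proof in Appx. B.4).

**Theorem 4.** *Fix $L\in(0,1]$ and consider pairwise dynamics.*

1. *BC achieves $\mathcal E(\hat\pi)\le\varepsilon$ with probability at least $1-\zeta$ if $n\ge\mathrm{poly}\cdot\Lambda$.*
2. *With known dynamics, one linear program achieves the same guarantee if $n\ge\mathrm{poly}\cdot\sqrt\Lambda$.*
3. *If $n\le\lambda^{H-2}/16$, every learner that uses only demonstrations has $\mathcal E(\hat\pi)\ge1/2$ with probability at least $7/24$ on some game with $S=A=3$.*
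4. *Theorem 3 holds for pairwise dynamics with any exponent $e<1/2$.*

## 5 A hard mean-field game

One construction proves Theorems 2 and 3. The expert encodes a satisfying assignment in action biases too small to detect. The dynamics amplifies the learner's errors, tests its assignment, and then amplifies any failure.

**Parameters.** Let $\Phi$ be a CNF formula with $k$ variables, $N$ literal occurrences and a satisfying assignment $\theta\in\{\pm1\}^k$. The game has two versions, distinguished by a vector $\vartheta$.

- In the *public* version, $\vartheta=0$ and $m=n$.
- In the *masked* version, $\vartheta=\theta$, and $\Phi=\Phi_\theta$ consists of the $k$ unit clauses that specify $\theta$.

Put
$$\delta=\frac1{16\lambda H\lceil\sqrt n\rceil},\quad t=\Big\lfloor\log_\lambda\sqrt{n/m}\Big\rfloor,\quad\gamma=\frac1{2H},\quad\kappa=\frac\gamma{4\lambda},\quad\eta=\frac{(\lambda-\gamma)^t\delta}2 .$$
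Choose a rational $g\in[g^*/2,g^*]$, where $g^*=L(\eta/k)^{1+\alpha}/(22\lambda N^2)$.

Let $\psi$ be the odd function whose derivative equals $1$ on $[0,\kappa]$, decreases linearly to $0$ on $[\kappa,2\kappa]$, and vanishes afterwards. Let $\chi(z)=1-3z^2+2z^3$ on $[0,1]$, extended by $1$ on the left and $0$ on the right. View each literal as a function $\ell(z)=\pm z_j$ on $\mathbb R^k$, and define
$$G(z)=1-\prod_{C\in\Phi}\Big(1-\prod_{\ell\in C}\chi(\ell(z))\Big)\in[0,1].$$
Then $G(\theta)=0$. Also $G(z)=1$ whenever all literals of some clause are nonpositive at $z$.

**Dynamics.** The states are $\top$, $\bot$ and the pairs $(j,i)\in\{1,\dots,k\}\times\{\pm1\}$. The actions are $\pm1$. The initial law is uniform on the states $(j,+1)$. Write
$$w_j(\rho)=k\big(\rho(j,+1)-\rho(j,-1)\big).$$
Agents stay where they are unless one of the following rules moves them.

1. *Encoding, step $0$.* An agent at $(j,+1)$ playing $a$ moves to $(j,i)$ with probability $\frac12+\frac i4(a-\delta\vartheta_j)$.
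2. *Amplification, steps $1,\dots,t$.* Each agent stays with probability $1-\gamma$. For each $(j,i)$, it jumps to $(j,i)$ with probability $\big(\gamma+iL\psi(w_j(\rho))\big)/(2k)$.
3. *Test, step $t+1$.* Each agent moves to $\bot$ with probability $g\,G(\vartheta+w(\rho)/\eta)$, and otherwise to $\top$.
4. *Cascade, later steps.* An agent at $\top$ moves to $\bot$ with probability $L\rho(\bot)/(1+L\rho(\bot))$.

**Reward and expert.** The reward is $b\,a\,\rho(\bot)$, for a hidden sign $b$. Write $\mathcal E_b$ for the corresponding gap. Always playing $b$ is a best response, and the values of $\pi$ under the two signs are opposite. Hence
$$\mathcal E_+(\pi)+\mathcal E_-(\pi)=2\sum_h\rho_h^\pi(\bot). \tag{2}$$
Let $v_j(\pi)$ be the mean action at time $0$ in state $(j,+1)$. The expert has $v=\delta\theta$ and plays $+1$ everywhere else. We use the convention $\operatorname{sign}(0)=1$.

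**Lemma 1.** *There is $c=c(L)\in(0,1]$ such that the following holds for $T\ge1$ whenever*
$$nm^\alpha\le c\,\lambda^{2(H-T)}/(HNk)^4. \tag{3}$$
*The game satisfies Assumption 1 and is $(\alpha,16\lambda^2kH)$-smooth. The expert is an equilibrium for both signs $b$. If $\operatorname{sign}v(\pi)$ falsifies $\Phi$, then $\mathcal E_+(\pi)+\mathcal E_-(\pi)\ge T$.*

The proof is in Appx. B.3.

## 6 Conclusion

For efficient learners, imitation in MFGs is exponentially harder than single-agent imitation, and the exponent is set by the regularity of the interaction. Above our thresholds, linear programming suffices. Below them, imitation contains exhaustive search or an NP-hard problem. In particular, unless $\mathsf{NP}=\mathsf{RP}$, the MFC objective of [15] cannot be minimized efficiently in general, even for pairwise interactions.

These are worst-case results. The hard equilibria are unstable and non-strict, and the smoothness constant in Theorem 2 grows polynomially with $S$ and $H$. We have not determined the polynomial factors, or the trade-off with rollouts for unknown pairwise dynamics.

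# Appendix

## A More details on the algorithms

### A.1 The cloning polytope

Let $\hat p$ be the frequency of an event of probability $p$ in $n$ independent trials. The Chernoff bound and $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$ give $\Pr(|\sqrt{\hat p}-\sqrt p|>\sigma)\le2e^{-n\sigma^2}$. Take $\sigma^2=\log(8d/\zeta)/n$. With probability at least $1-\zeta/2$, for all $h,s,a$,
$$\Big|\sqrt{\hat\rho_h(s)}-\sqrt{\rho_h^E(s)}\Big|\le\sigma,\qquad\Big|\sqrt{\hat\mu_h(s,a)}-\sqrt{\mu_h^E(s,a)}\Big|\le\sigma. \tag{4}$$
All upper bounds are proved on this event. If a linear program is infeasible, the algorithm returns an arbitrary policy.

Let $\Pi_0$ be the set of policies satisfying
$$\Big|\sqrt{\hat\rho_h(s)\pi_h(a|s)}-\sqrt{\hat\mu_h(s,a)}\Big|\le2\sigma\quad\text{for all }h,s,a.$$
Each constraint confines one coordinate to an interval. We round the endpoints outward to rationals, keeping the left side at most $3\sigma$. By (4), $\pi^E\in\Pi_0$, and every $\pi\in\Pi_0$ satisfies
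$$\Big|\sqrt{\rho_h^E(s)\pi_h(a|s)}-\sqrt{\mu_h^E(s,a)}\Big|\le5\sigma. \tag{5}$$
In Appx. A.2, B.1 and B.2 we put $\delta=10\sigma$. The sample size in Theorem 1 ensures $\delta\le1$.

### A.2 Smooth dynamics

If $\alpha=0$, or if $m$ is below a polynomial threshold $m_0$ fixed in Appx. B.2, return any member of $\Pi_0$. Otherwise set
$$N_0=\Big\lfloor\frac m{dH}\Big\rfloor,\qquad\eta=\max\Big\{\delta,\sqrt{\frac{8(S+\log(4dH/\zeta))}{N_0}}\Big\},$$
$$B=\beta+2\lambda,\qquad M=18HBd^2,\qquad\xi=8M\delta\eta^\alpha,\qquad\tau_h=\eta+\xi\lambda^h.$$
Rounding $\eta$ and then $\xi$ up to rationals within a factor two does not affect the proof.

We use the following result of [1]. A compact set $X\subset\mathbb R^d$ contains at most $d$ points such that every point of $X$ is a linear combination of them with coefficients in $[-2,2]$. Such a *spanner* can be computed in polynomial time, given linear optimization over $X$. For policies the coefficients sum to one, because the coordinates of every policy sum to $SH$.

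Stage $h$ proceeds as follows.

1. Compute a spanner $(\pi^j)$ of $\Pi_{h-1}$.
2. Roll out each $\pi^j$ exactly $N_0$ times. Let $o_j$ be its empirical state law at time $h$ minus $\hat\rho_h$.
3. Find an affine map $\hat y_h:\mathbb R^d\to\mathbb R^S$ with coefficients in $[-2d\Lambda,2d\Lambda]$ and $\|\hat y_h(\pi^j)-o_j\|\le\tau_h$ for all $j$. Round its coefficients to multiples of $\eta/(S(d+1))$. The residuals are then at most $2\tau_h$.
4. Set $\Pi_h=\{\pi\in\Pi_{h-1}:\|\hat y_h(\pi)\|\le6d\tau_h\}$.

With auxiliary variables for absolute values, all the optimizations are linear programs. The rounding keeps the bit length of the constraints from growing between stages, so the running time is polynomial.

### A.3 Pairwise dynamics

Put $\omega=3\sigma$. For each empirical frequency $\hat p$ in (4), take a rational interval $[p_-,p_+]\subset[0,\infty)$ that contains $\{p\ge0:|\sqrt p-\sqrt{\hat p}|\le\sigma\}$ and satisfies $\sqrt{p_+}-\sqrt{p_-}\le\omega$.

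The variables of the linear program are probability vectors $\mu_h(s,a)$, with state marginals $\rho_h$, and probability vectors $W_h(s,a,\bar s)$. The constraints are:

- $\rho_0$ is the initial law, and $\rho_{h+1}=\sum_{s,a,\bar s}W_h(s,a,\bar s)\Gamma_h(\cdot|s,a,\bar s)$.
- Every coordinate of $\mu_h$ and $\rho_h$ lies in its interval.
- For $p=\mu_h(s,a)$, $q=\rho_h(\bar s)$ and $W=W_h(s,a,\bar s)$,

$$-(p-p_-)(q-q_-)\le W-pq\le\min\{(p-p_-)(q_+-q),\,(p_+-p)(q-q_-)\}. \tag{6}$$

The three inequalities in (6) are McCormick's [12]. They are linear because $pq$ cancels in each. The output is any policy with $\mu_h=\rho_h\circ\pi_h$ for all $h$.

## B Proofs of the theoretical results

### B.1 Decomposition of the population error

For a policy $\pi$, put
$$x_h=\rho_h^\pi-\rho_h^E,\qquad u_h=\rho_h^E\circ(\pi_h-\pi_h^E).$$
Then $\mu_h^\pi-\mu_h^E=x_h\circ\pi_h+u_h$. Let $P_h^E$ be the kernel at $\rho_h^E$, and let $\Delta_h(s,a)=P_h(\cdot|s,a,\rho_h^\pi)-P_h^E(\cdot|s,a)$. We have
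$$x_{h+1}=(x_h\circ\pi_h+u_h)P_h^E+\sum_{s,a}\mu_h^\pi(s,a)\Delta_h(s,a),$$
so $\|x_{h+1}\|\le\lambda\|x_h\|+\|u_h\|$. For $\pi\in\Pi_0$, (5) and this recursion give
$$|u_h(s,a)|\le\delta\sqrt{\mu_h^E(s,a)}+\delta^2,\qquad\|u_h\|\le2SA\delta,\qquad\|x_h\|+\|u_h\|\le2d\delta\lambda^h. \tag{7}$$

Assume now that $\alpha>0$. The operator $D_h=\sum_{s,a}\mu_h^E(s,a)\nabla P_h(\cdot|s,a,\rho_h^E)$ maps zero-sum vectors to zero-sum vectors and has norm at most $L$. Define the *linear response* by
$$y_0=0,\qquad y_{h+1}=(y_h\circ\pi_h^E+u_h)P_h^E+D_hy_h. \tag{8}$$
It is affine in $\pi$ and vanishes at $\pi^E$. Let $z_h=x_h-y_h$ and $I_h=\|y_h\circ(\pi_h-\pi_h^E)\|$.

**Lemma 2.** *For every policy,*
$$\|z_{h+1}\|\le\lambda\|z_h\|+I_h+L\|u_h\|\|x_h\|+B\|x_h\|^{1+\alpha}.$$

*Proof.* Subtracting the two recursions gives
$$\begin{aligned}z_{h+1}={}&(z_h\circ\pi_h)P_h^E+D_hz_h+\big(y_h\circ(\pi_h-\pi_h^E)\big)P_h^E\\&+\sum_{s,a}(\mu_h^\pi-\mu_h^E)(s,a)\Delta_h(s,a)+\Big(\sum_{s,a}\mu_h^E(s,a)\Delta_h(s,a)-D_hx_h\Big).\end{aligned}$$
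The five terms have norms at most $\|z_h\|$, $L\|z_h\|$, $I_h$, $L(\|x_h\|+\|u_h\|)\|x_h\|$ and $\beta\|x_h\|^{1+\alpha}$. Finally, $\|x_h\|\le2$ implies $\|x_h\|^2\le2\|x_h\|^{1+\alpha}$. ∎

The term $I_h$ needs care, because $\pi-\pi^E$ need not be small at rarely visited states. The next lemma shows that the linear response is small at those states. As in Glaeser's inequality [7], the reason is that a smooth nonnegative function has a small derivative where it is small.

**Lemma 3.** *Let $\tilde\rho_h(s)=\max\{\rho_h^E(s),\delta^2\}$. For $\pi\in\Pi_0$,*
$$|y_h(s)|\le8dHB\,\delta\lambda^h\,\tilde\rho_h(s)^{\alpha/2}.$$

*Proof.* For each time $l$ and state $s'$, choose an action $a^*$ maximizing $\mu_l^E(s',\cdot)$. For $a\ne a^*$, let $Y^{l,s',a}$ solve (8) with $u_l=\mathbf 1_{(s',a)}-\mathbf 1_{(s',a^*)}$ and all other inputs zero. Then $\|Y_h^{l,s',a}\|\le2\lambda^h$. Since $\sum_au_l(s',a)=0$, linearity gives
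$$y_h=\sum_{l,\,s',\,a\ne a^*}u_l(s',a)\,Y_h^{l,s',a}. \tag{9}$$
Fix one term, and write $Y=Y_h^{l,s',a}(s)$, $p=\mu_l^E(s',a)$ and $\tilde\rho=\tilde\rho_h(s)\le1$. We claim that
$$\sqrt p\,|Y|\le5HB\lambda^h\tilde\rho^{\alpha/2}. \tag{10}$$
If $p\le\tilde\rho$, this follows from $|Y|\le2\lambda^h$.

Suppose that $p>\tilde\rho$. For any $\nu\in[-p,p]$, modify $\pi^E$ only at $(l,s')$, so that its input is $\nu(\mathbf 1_{(s',a)}-\mathbf 1_{(s',a^*)})$. This is a valid policy because $p\le\mu_l^E(s',a^*)$.

For this policy, $x_l=y_l=0$, so the two middle terms in Lemma 2 vanish at all times. Also $\|x_i\|\le2|\nu|\lambda^i$ for all $i$. Lemma 2 therefore gives $\|z_h\|\le4HB(|\nu|\lambda^h)^{1+\alpha}$. Its population mass at $(h,s)$ is nonnegative, and hence
$$0\le\tilde\rho+\nu Y+4HB(|\nu|\lambda^h)^{1+\alpha}.$$
Choose $|\nu|=\lambda^{-h}\sqrt{\tilde\rho p}\le p$, with sign opposite to $Y$. Then
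$$|Y|\le\lambda^h\Big(\sqrt{\tilde\rho/p}+4HB(\tilde\rho p)^{\alpha/2}\Big),$$
which proves (10).

We also have $\delta|Y|\le2\lambda^h\tilde\rho^{\alpha/2}$. By (7), the $s$-coordinate of each term of (9) is thus at most $8HB\delta\lambda^h\tilde\rho^{\alpha/2}$ in absolute value. There are at most $d$ terms. ∎

**Lemma 4.** *For $\pi\in\Pi_0$,*
$$\lambda^{-h}\|z_h\|\le M\delta^{1+\alpha}+B\sum_{l<h}\lambda^{-l}\|x_l\|^{1+\alpha}.$$

*Proof.* We have
$$\|\pi_h(\cdot|s)-\pi_h^E(\cdot|s)\|\le\frac{2A\delta}{\sqrt{\tilde\rho_h(s)}}\le2A\delta^\alpha\tilde\rho_h(s)^{-\alpha/2}.$$
The first inequality follows from (7) if $\rho_h^E(s)\ge\delta^2$ and is trivial otherwise. The second uses $\delta^2\le\tilde\rho_h(s)$.

Lemma 3 now gives $I_h\le16Bd^2\delta^{1+\alpha}\lambda^h$. By (7), $L\|u_h\|\|x_h\|\le2Bd^2\delta^{1+\alpha}\lambda^h$. Divide the inequality of Lemma 2 by $\lambda^{h+1}$ and sum over time. ∎

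### B.2 Proof of the upper bound for smooth dynamics

*Proof of Theorem 1.*

**Choice of parameters.** For $m\ge dH$ we have $\eta^2\le\mathrm{poly}/m$. Choose $m_0=\mathrm{poly}$ with $m_0\ge dH$, so that $m\ge m_0$ implies $\eta\le\varepsilon/(90\lambda H^2d)$.

If $\alpha=0$ or $m<m_0$, the hypothesis gives $n\ge\mathrm{poly}\cdot\Lambda^2$. By (1) and (7), every policy in $\Pi_0$ then has gap at most $6\lambda H^2d\delta\Lambda\le\varepsilon$.

In the remaining case, $\xi\Lambda\le\mathrm{poly}\cdot\Lambda/\sqrt{nm^\alpha}$. A sufficiently large polynomial in the hypothesis therefore ensures
$$26dHB\,(26d\xi\Lambda)^\alpha\le\tfrac12,\qquad45\lambda H^2d\,(\eta+\xi\Lambda)\le\varepsilon. \tag{11}$$

**Estimation.** An empirical law based on at least $N_0$ samples has error above $\eta/2$ with probability at most $2^Se^{-N_0\eta^2/8}$. This is Hoeffding's inequality with a union bound over subsets of states. The algorithm uses at most $2dH$ such laws, and each batch of rollouts is independent and identically distributed given the past. With probability at least $1-\zeta/2$, we thus have $\|o_j-x_h(\pi^j)\|\le\eta$ at every stage. Assume this event and (4).

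**Induction.** We prove that
$$\pi^E\in\Pi_h,\qquad\|x_h(\pi)\|\le13d\tau_h\quad\text{for all }\pi\in\Pi_h. \tag{12}$$
This is clear for $h=0$. Suppose it holds before stage $h$, and take $\pi\in\Pi_{h-1}$ and $l<h$.

If $\xi\lambda^l\le\eta$, then (7) and (12) give
$$\lambda^{-l}\|x_l\|^{1+\alpha}\le2d\delta(26d\eta)^\alpha\le52d^2\delta\eta^\alpha.$$
Otherwise, (12) gives $\lambda^{-l}\|x_l\|^{1+\alpha}\le26d\xi(26d\xi\Lambda)^\alpha$. Using Lemma 4, $\delta\le\eta$ and (11), we obtain
$$\lambda^{-h}\|z_h\|\le4M\delta\eta^\alpha+\xi/2\le\xi. \tag{13}$$

In particular, $\|y_h(\pi^j)-o_j\|\le\tau_h$ at each spanner point. By (9), $y_h$ has an affine representation with coefficients in $[-2d\Lambda,2d\Lambda]$. The fitting problem is therefore feasible.

After rounding, $\|\hat y_h-y_h\|\le3\tau_h$ on the spanner, and hence $\|\hat y_h-y_h\|\le6d\tau_h$ on all of $\Pi_{h-1}$. Since $y_h(\pi^E)=0$, the expert belongs to $\Pi_h$. Every $\pi\in\Pi_h$ has $\|y_h\|\le12d\tau_h$, and (13) gives $\|x_h\|\le13d\tau_h$. This proves (12).

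**Final bound.** The output lies in every $\Pi_h$. By (7) and (12), $\|\mu_h^{\hat\pi}-\mu_h^E\|\le15d(\eta+\xi\Lambda)$ for all $h$. Then (1) and (11) give $\mathcal E(\hat\pi)\le\varepsilon$.

With known dynamics, take $m=n$ and replace the rollouts by a computation of each flow to accuracy $\eta/2$. Numerical errors grow by at most a factor $\lambda$ per step, so $O(\log(d\Lambda/\eta))$ bits suffice. ∎

### B.3 Proofs of the lower bounds for smooth dynamics

Here $\delta$ and $\eta$ are as in Sec. 5.

*Proof of Lemma 1.*

**Parameters.** Condition (3) gives $\lambda^t\le\sqrt n\le\lambda^H$, so $t\le H$. Hence $(\lambda-\gamma)^t\ge\lambda^t(1-t\gamma)\ge\lambda^t/2$. The definitions now give
$$\lambda^t\delta\le\kappa,\qquad\eta\ge\frac{\lambda^t\delta}4\ge\frac1{128\lambda^2H\sqrt m}.$$
It follows that, for some $c'=c'(L)>0$,
$$g\lambda^{-t-2}\ge\frac{L\,\delta\,\eta^\alpha}{176\lambda^3N^2k^2}\ge\frac{c'}{(HNk)^2\sqrt{nm^\alpha}}.$$
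With $c=\min\{1,c'^2\}$, condition (3) implies
$$g\lambda^{H-T-t-2}\ge1. \tag{14}$$
Since $g<1$, this also shows that the four phases fit in the horizon.

**Regularity.** The reward satisfies Assumption 1, and the encoding step does not depend on $\rho$. For the other phases we use that a $C$-Lipschitz map on the simplex is $\alpha$-Hölder with constant $2C$.

For amplification, $L|\psi|\le2L\kappa\le\gamma/2$. The jump probabilities are therefore at least $\gamma/(4k)$, and they sum to $\gamma$. The derivative in direction $x$ has norm
$$L\sum_j\psi'(w_j)\,|x(j,+1)-x(j,-1)|\le L\|x\|.$$
This derivative is Lipschitz in $\rho$ with constant $Lk/\kappa\le8\lambda^2kH$.

For the test, $G$ is a multilinear map $[0,1]^N\to[0,1]$ applied to the $N$ values $\chi(\ell(z))$. The first and second partial derivatives of this map are bounded by $1$ and $2$ in absolute value. Also $|\chi'|\le3/2$, and $\chi'$ is $6$-Lipschitz. Thus
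$$\|\nabla G\|\le3N/2,\qquad\|\nabla G(z)-\nabla G(z')\|\le11N^2\min\{1,\|z-z'\|_\infty\}.$$
The map $\rho\mapsto\vartheta+w(\rho)/\eta$ is $(k/\eta)$-Lipschitz from $\ell_1$ to $\ell_\infty$. The test kernel therefore has Lipschitz constant at most $3Ngk/\eta\le L$. Its derivative has Hölder constant at most $22N^2g(k/\eta)^{1+\alpha}\le1$.

For the cascade, $f(q)=Lq/(1+Lq)$ satisfies $|f'|\le L$ and $|f''|\le2L^2$. Since $|\rho(\bot)-\rho'(\bot)|\le\|\rho-\rho'\|/2$, the kernel is $L$-Lipschitz and its derivative is $L^2$-Lipschitz.

**Flows.** Encoding produces $w=(v-\delta\vartheta)/2$. Each amplification step applies $\varphi(w)=(1-\gamma)w+L\psi(w)$ to every coordinate. The function $\varphi$ is odd, increasing and $\lambda$-Lipschitz, and it equals $(\lambda-\gamma)w$ on $[-\kappa,\kappa]$.

In the public version $t=0$, and the test is evaluated at $z=v/\delta$. In the masked version it is evaluated at $z=\theta+\varphi^t((v-\delta\theta)/2)/\eta$, where $\varphi^t$ is the $t$-fold iterate. In both versions the expert has $z=\theta$ and never reaches $\bot$. All rewards vanish along its flow, so it is an equilibrium.

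Suppose that $\operatorname{sign}v$ falsifies $\Phi$. In the public version, all literals of some clause are nonpositive at $z$. In the masked version, $\theta_jv_j\le0$ for some $j$, and therefore
$$\theta_jz_j\le1-\varphi^t(\delta/2)/\eta=0.$$
In both cases $G(z)=1$ and $\rho_{t+2}^\pi(\bot)=g$.

A cascade step maps $q=\rho(\bot)$ to $\lambda q/(1+Lq)$, so it multiplies the odds $q/(1-q)$ by $\lambda$. By (14), $\rho_h^\pi(\bot)\ge1/2$ for all $h\ge H-T$. Equation (2) completes the proof. ∎

*Proof of Theorem 2.* Use the formulas $\Phi_\theta$ for $\theta\in\{\pm1\}^k$, with both signs $b$. Then $N=k$ and (3) holds. Take the public version if $K\ge n$ and the masked version otherwise. The law $\mathbb P_\theta$ of the learner's transcript does not depend on $b$.

Define two auxiliary laws.

- Under $\mathbb P'_\theta$, demonstrations are unchanged, but rollouts use $G\equiv1$.
- Under $\mathbb P_0$, rollouts use $G\equiv1$ and $\vartheta=0$. Demonstrations use a uniform first action, encoding with $\vartheta=0$ and amplification with $w=0$. They then move to $\top$ and stay there. Their later actions are $+1$.

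The law $\mathbb P_0$ does not depend on $\theta$. We bound $\mathrm{KL}(\mathbb P'_\theta\|\mathbb P_0)$ by the chain rule and $\mathrm{KL}\le\chi^2$.

In a demonstration, the first action contributes at most $\delta^2$ and encoding contributes at most $\delta^2/2$. Later steps contribute nothing, since the masked expert has $w=0$ and the public version has $t=0$.

Public rollouts contribute nothing. In a masked rollout, encoding contributes at most $\delta^2/2$, whatever the observed agent plays. During amplification, the two values of each $w_j$ differ by at most $\lambda^t\delta$. Each such step contributes at most
$$2k\Big(\frac{L\lambda^t\delta}{2k}\Big)^2\frac{4k}\gamma=4HL^2\lambda^{2t}\delta^2.$$
In the masked version $K\lambda^{2t}\le n$. In both versions, therefore,
$$\mathrm{KL}(\mathbb P'_\theta\|\mathbb P_0)\le(2+5H^2\lambda^2)\,n\delta^2\le7/256.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

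Let $F_\theta$ be the event that some population policy used in a rollout, or the output policy, has $\operatorname{sign}v=\theta$. Until such a policy is chosen, every rollout has $G=1$. Hence $\mathbb P_\theta(F_\theta)=\mathbb P'_\theta(F_\theta)$. A transcript belongs to at most $K+1$ of the events $F_\theta$, so
$$2^{-k}\sum_\theta\mathbb P_\theta(F_\theta)\le\tfrac18+(K+1)2^{-k}\le\tfrac14.$$
For some $\theta$, the output thus falsifies $\Phi_\theta$ with probability at least $3/4$. On this event, Lemma 1 gives $\max_b\mathcal E_b(\hat\pi)\ge T/2$. For one of the two signs, the gap is therefore at least $T/2$ with probability at least $3/8$. ∎

*Proof of Theorem 3.* Take a CNF formula with $k\le N$ variables, and assume without loss of generality that $N$ is large. Put $H=\lceil C\log N\rceil$, $\beta=16\lambda^2kH$ and $n=m=\lceil p(d,\beta)\Lambda^e\rceil$. Since $e(1+\alpha)<2$, a sufficiently large constant $C$ makes (3) true with $T=1$. Moreover, $n$ is polynomial in $N$.

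The dynamics of the public game can be written down in polynomial time from $\Phi$ alone. Give it to the learner, together with $n$ demonstrations drawn as under $\mathbb P_0$. Accept if $\operatorname{sign}v(\hat\pi)$ satisfies $\Phi$. An unsatisfiable formula is never accepted.

Suppose that $\theta$ satisfies $\Phi$. With true demonstrations, the learner's input has the same law for both signs $b$. With probability at least $1/2$, both gaps are therefore below $1/2$. By Lemma 1, $\operatorname{sign}v(\hat\pi)$ then satisfies $\Phi$. The simulated demonstrations are within total variation $1/8$ of the true ones, as computed above. We accept with probability at least $3/8$, so satisfiability is in $\mathsf{RP}$.

At the expert flow, neither the test nor the cascade moves anyone to $\bot$. The frozen kernel is thus independent of $\theta$, and the reduction can supply it as well. ∎

### B.4 Proofs for pairwise dynamics

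Write $d_{\mathrm H}(p,q)=\|\sqrt p-\sqrt q\|_2$. For probability vectors, $\|p-q\|\le2d_{\mathrm H}(p,q)$ and $d_{\mathrm H}(p\circ\pi_h,q\circ\pi_h)=d_{\mathrm H}(p,q)$. For a state-action law $\mu$ with state marginal $\rho$, let $F_h(\mu)=\sum_{s,a}\mu(s,a)P_h(\cdot|s,a,\rho)$.

*Proof of Theorem 4.*

**Part 1.** Let $\pi\in\Pi_0$ and $E_h=d_{\mathrm H}(\mu_h^\pi,\mu_h^E)$. The triangle inequality through $\rho_h^E\circ\pi_h$, (5) and Lemma 6 give
$$E_h\le\sqrt\lambda\,E_{h-1}+5\sigma\sqrt{SA},\qquad E_{-1}=0.$$
By (1), $\mathcal E(\pi)\le30\lambda H^3\sigma\sqrt{SA\Lambda}$. This proves the claim, since $\sigma^2=\log(8d/\zeta)/n$.

**Part 2.** On the event (4), the choice $\mu_h=\mu_h^E$ and $W_h=\mu_h^E\otimes\rho_h^E$ is feasible for the program of Appx. A.3. Take any feasible point, with output policy $\pi$. Data processing and Lemma 7 give
$$d_{\mathrm H}(\rho_{h+1},F_h(\mu_h))\le d_{\mathrm H}(W_h,\mu_h\otimes\rho_h)\le4\omega^2S\sqrt A.$$
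Let $E_h=d_{\mathrm H}(\mu_h^\pi,\mu_h)=d_{\mathrm H}(\rho_h^\pi,\rho_h)$. Then $E_0=0$, and Lemma 6 gives $E_{h+1}\le\sqrt\lambda E_h+4\omega^2S\sqrt A$. The interval constraints give $d_{\mathrm H}(\mu_h,\mu_h^E)\le\omega\sqrt{SA}$. By (1),
$$\mathcal E(\pi)\le6\lambda H^2\Big(4HS\sqrt{A\Lambda}\,\omega^2+\sqrt{SA}\,\omega\Big).$$
This proves the claim, since $\omega^2=9\log(8d/\zeta)/n$.

**Common part of the lower bounds.** The actions are $1,2,3$. The reward is $b\rho(\bot)$ for action $1$ and $-b\rho(\bot)$ for the others, so (2) holds. The cascade now moves $\top$ to $\bot$ with probability $L\rho(\bot)$, as in the attractor game of [15]. It is pairwise and $L$-Lipschitz, and it multiplies the odds of $\bot$ by at least $\lambda$.

The experts below never reach $\bot$, so they are equilibria. They play action $1$ unless stated otherwise.

**Part 3.** A third state has initial mass $\delta=1/(8n)$, and the remaining mass is at $\top$. At step $0$, a hidden action $\theta$ moves the third state to $\top$, and the other actions move it to $\bot$. The cascade follows. The expert plays $\theta$ in the third state.

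With probability at least $7/8$, no demonstration visits that state, and the data then carry no information on $\theta$. The output gives probability above $1/2$ to at most one action. For uniform $\theta$, we thus have $\rho_1^{\hat\pi}(\bot)\ge\delta/2$ with probability at least $\frac78\cdot\frac23=\frac7{12}$.

Since $\lambda^{H-2}\delta/2\ge1$, this event implies $\rho_{H-1}^{\hat\pi}(\bot)\ge1/2$. By (2), for some $(\theta,b)$ the gap is at least $1/2$ with probability at least $7/24$.

**Part 4.** We reduce from 3-coloring a graph with $k$ vertices. The states are the vertices $j$, the pairs $(j,a)$ with $a\in\{1,2,3\}$, and $\top,\bot$. Each vertex has initial mass $\delta=1/(8kn)$, and the remaining mass is at $\top$.

At step $0$, action $a$ moves $j$ to $(j,a)$. At step $1$, an agent at $(j,a)$ moves to $\bot$ with probability $L\sum_{j'\sim j}\rho(j',a)$, where the sum is over the neighbors of $j$. Otherwise it moves to $\top$. The cascade follows. This dynamics is pairwise and $L$-Lipschitz, and any proper coloring defines an expert.

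Given a policy, color each vertex with its most likely action at time $0$. If this coloring is not proper, then $\rho_2^\pi(\bot)\ge L\delta^2/9$. Consequently $\mathcal E_+(\pi)+\mathcal E_-(\pi)\ge1$, provided that
$$n^2\le L\lambda^{H-3}/(576k^2).$$
For $e<1/2$, this holds for the learner's sample size with $H=\lceil C\log k\rceil$, a large constant $C$ and all large $k$. That sample size is polynomial in $k$.

Give the learner $n$ trajectories that stay at $\top$ and play action $1$. If the graph is 3-colorable, these equal the true demonstrations with probability at least $7/8$. As in the proof of Theorem 3, we recover a proper coloring with probability at least $1/2-1/8$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

### B.5 Auxiliary lemmas

The first lemma is Theorem 5 of [15] in our normalization. We include its short proof.

**Lemma 5.** *Inequality (1) holds for every policy.*

*Proof.* Let $E=\max_h\|\mu_h^\pi-\mu_h^E\|$. For any $\pi'$, the state laws of an agent using $\pi'$ against $\rho^\pi$ and against $\rho^E$ differ by at most $hLE$ at time $h$. Hence
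$$V(\pi',\rho^\pi)\le V(\pi',\rho^E)+(H+LH^2)E.$$
Also $V(\pi',\rho^E)\le V(\pi^E,\rho^E)\le V(\pi,\rho^\pi)+2HE$. Combining these inequalities proves (1). ∎

The next lemma controls the growth of Hellinger distance.

**Lemma 6.** *For pairwise dynamics, $d_{\mathrm H}(F_h(\mu),F_h(\mu'))\le\sqrt\lambda\,d_{\mathrm H}(\mu,\mu')$.*

*Proof.* We use the following result of [3]. If any two rows of a stochastic matrix are within total variation distance $L$, then applying the matrix multiplies every $f$-divergence by at most $L$.

By Assumption 1 applied to point masses, each matrix $\Gamma_h(\cdot|s,a,\cdot)$ has this property. Let $\rho,\rho'$ be the state marginals of $\mu,\mu'$. Then
$$d_{\mathrm H}^2\big(P_h(\cdot|s,a,\rho),P_h(\cdot|s,a,\rho')\big)\le L\,d_{\mathrm H}^2(\rho,\rho')\le L\,d_{\mathrm H}^2(\mu,\mu').$$
The squared distance between the two joint laws of state, action and next state equals
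$$d_{\mathrm H}^2(\mu,\mu')+\sum_{s,a}\sqrt{\mu(s,a)\mu'(s,a)}\;d_{\mathrm H}^2\big(P_h(\cdot|s,a,\rho),P_h(\cdot|s,a,\rho')\big).$$
This is at most $(1+L)d_{\mathrm H}^2(\mu,\mu')$. Taking the marginal on the next state cannot increase it. ∎

The last lemma shows that the relaxation (6) is accurate to second order in Hellinger distance, including at the boundary of the simplex.

**Lemma 7.** *Let $p\in[p_-,p_+]$ and $q\in[q_-,q_+]$, where $\sqrt{p_+}-\sqrt{p_-}\le\omega$ and $\sqrt{q_+}-\sqrt{q_-}\le\omega$. If $W\ge0$ satisfies (6), then $|\sqrt W-\sqrt{pq}|\le4\omega^2$.*

*Proof.* We have $p-p_-\le2\omega\sqrt p$ and $p_+-p\le2\omega\sqrt p+\omega^2$, and likewise for $q$.

If $W<pq$, then (6) gives $pq-W\le4\omega^2\sqrt{pq}$. Dividing by $\sqrt{pq}+\sqrt W$ proves the claim.

Suppose that $W\ge pq$. If $q\ge\omega^2$, then
$$W-pq\le(p-p_-)(q_+-q)\le6\omega^2\sqrt{pq}.$$
The same bound holds by symmetry if $p\ge\omega^2$. If both $p$ and $q$ are below $\omega^2$, then $W-pq\le6\omega^4$. In each case $W\le(\sqrt{pq}+3\omega^2)^2$. ∎
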